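\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\def\mR{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\srk}{srk}
\DeclareMathOperator{\codim}{codim}

\title{When Third-Order Critical Points Are Global Minimizers:\\ The Exact Threshold for CP Tensor Models with Convex Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Several methods compute third-order critical points of nonconvex functions, but little is known about the quality of these points. We study the minimization of a convex $C^3$ loss of an $n_1\times n_2\times n_3$ tensor written as a sum of $m$ rank-one terms (the nonsymmetric CP model). We prove that every third-order critical point is a global minimizer, for all such losses, if and only if
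\[
m>(n_1-1)(n_2-1)+(n_1-1)(n_3-1)+(n_2-1)(n_3-1).
\]
No $m$ is large enough for second-order critical points. If the loss depends only on $N$ generic linear measurements of an $n\times n\times n$ tensor, then $m\ge 6N/n$ suffices. Finally, we consider least squares with a small quartic weight decay and a target of multilinear rank at most $(r,r,r)$. If $m>5r^2$, a general-purpose third-order method with exact line searches reaches any prescribed error in polynomially many iterations, from any starting point and in any ambient dimension. The proofs connect third-order criticality with the slice rank of tensors.
\end{abstract}

\section{Introduction}
This paper is concerned with the nonconvex problem
\begin{equation}\label{Prob:main}
\min_{\theta=(A,B,C)} f(\theta):=\ell(\varphi(\theta)),\qquad \varphi(A,B,C):=\sum_{i=1}^m a_i\otimes b_i\otimes c_i ,
\end{equation}
where $a_i\in\mR^{n_1}$, $b_i\in\mR^{n_2}$, $c_i\in\mR^{n_3}$ are the columns of $A,B,C$, and $\ell$ is a convex $C^3$ function on $\mR^{n_1\times n_2\times n_3}$. Examples are CP decomposition, where $\ell(\cX)=\frac12\|\cX-\cT\|_F^2$, tensor regression and completion, and the training of gated networks $x\mapsto\sum_i\langle a_i,x\rangle\langle b_i,x\rangle c_i$. For matrix factorizations, second-order critical points are often globally optimal once there are enough terms \cite{BM05,BVB16}. For \eqref{Prob:main} this is false, as Levin, Kileel and Boumal \cite{LKB} pointed out. Two examples show the difficulty.
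\begin{itemize}
\item[(i)] For every $m$ and every $\ell$, the gradient and the Hessian of $f$ vanish at $\theta=0$.
\item[(ii)] For least squares with $\cT=e_1^{\otimes3}+e_2^{\otimes 3}$ and a quartic weight decay, there is for every $m$ a \emph{nondegenerate local minimizer} that misses the second component entirely (Proposition~\ref{prop:trap}).
\end{itemize}

Anandkumar and Ge \cite{AG16} showed that third-order critical points can be computed efficiently, while fourth-order ones are NP-hard to find. Cartis, Gould and Toint \cite{CGT18,CGT20} gave evaluation bounds for every order. Zhu, Han and Jiang \cite{ZHJ20} designed an adaptive third-order method, AHOM, and observed in experiments that it reaches much lower objective values than second-order methods. None of these results says how good a third-order critical point is. Anandkumar and Ge asked for interesting classes of functions on which third order is enough. (Their formal condition also requires local strong convexity, which the symmetries of \eqref{Prob:main} exclude. We ask for global optimality instead.)

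We show that \eqref{Prob:main} is such a class, and we determine exactly how many terms are needed. Put
\begin{equation}\label{mstar}
m^*:=(n_1-1)(n_2-1)+(n_1-1)(n_3-1)+(n_2-1)(n_3-1).
\end{equation}
If $m>m^*$, every third-order critical point of $f$ is a global minimizer. If $m\le m^*$, this fails already for the least-squares approximation of a rank-one tensor (Theorem~\ref{thm:main}). For $n\times n\times n$ tensors the threshold is $3(n-1)^2$. It has the order of the generic rank, and no stronger local condition can lower it by more than a factor of three (Proposition~\ref{prop:local}). If $\ell$ depends only on $N$ generic measurements, then $m\ge 6N/n$ suffices (Theorem~\ref{thm:meas}), so that the number of parameters need only be proportional to the number of data.

We then turn to algorithms. For least squares with a small quartic weight decay, we prove that \emph{approximate} third-order critical points with bounded objective value have small error when $m>5r^2$ and the target has multilinear rank at most $(r,r,r)$ (Theorem~\ref{thm:robust}). This condition does not involve the ambient dimension. It yields a polynomial iteration bound from an arbitrary starting point, with no assumption that the iterates stay bounded (Theorem~\ref{thm:complexity}). In particular, for $m>20$ and a small enough weight decay, the method leaves the local minimizer in example (ii).

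The closest earlier results are the following. Haeffele and Vidal \cite{HV15} showed, for suitably regularized homogeneous factorizations, that a local minimizer \emph{with a zero term} is global. They also constructed non-increasing paths to a global minimizer when $m$ exceeds the number of entries of the tensor. Venturi, Bandeira and Bruna \cite{VBB19} obtained such paths for wide two-layer networks. Paths of this kind do not exclude non-strict local minimizers or high-order saddle points. Frandsen and Ge \cite{FG22} proved that a regularized Tucker model has no spurious local minimizers, and gave a local search method that escapes its high-order saddle points. Furman et al.\ \cite{FWBH26} studied tree tensor networks. For the CP model, Ge et al.\ \cite{GHJY15} treated orthogonal tensors, and Arjevani and Vinograd \cite{AV23} found third-order saddle points in the symmetric model. Wang et al.\ \cite{WWLMG20} proved that a modified gradient descent with random initialization approximates a symmetric third-order tensor of rank $r$ with $O^*(r^{7.5}\log n)$ terms.

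Our main tool comes from the solution of the cap set problem. With many terms, $\varphi$ is constant along large subspaces of directions that move only one factor matrix. On the sum of these subspaces, the third derivative of $f$ is a direct sum of $m$ copies of $\nabla\ell$. By Tao's slice rank lemma \cite{Tao16} and its extension by Gowers \cite{Gow21}, such a direct sum cannot vanish there unless $\nabla\ell=0$.

Our results concern three-way tensors and the nonsymmetric model only. They describe the landscape and what general-purpose methods can achieve on it. They do not give a faster way to obtain $O(r^2)$ terms, since singular value decompositions already provide that \cite{DDV00}. The exponent in our iteration bound is large, and we report no experiments.

Section~\ref{Sec:pre} collects definitions and tools. Section~\ref{Sec:exact} treats exact critical points. Section~\ref{Sec:alg} describes the method, and Section~\ref{Sec:anl} bounds its iteration complexity.

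\section{Preliminaries}\label{Sec:pre}

\subsection{Notations}
Tensors are denoted by calligraphic letters and are identified with trilinear forms, so that $\cR(y_1,y_2,y_3)=\langle\cR,y_1\otimes y_2\otimes y_3\rangle$. The \emph{multilinear rank} of a tensor is the triple of the ranks of its three unfoldings. A tensor of CP rank $r$ has multilinear rank at most $(r,r,r)$. We write $\theta_i=(a_i,b_i,c_i)$ for the $i$-th term and $D=m(n_1+n_2+n_3)$ for the dimension of $\theta$. Norms of $\theta$ and $\theta_i$ are Euclidean.

For a direction $u=(\dot A,\dot B,\dot C)$ we have
\begin{equation}\label{expansion}
\varphi(\theta+tu)=\varphi(\theta)+t\,Ju+t^2Q(u)+t^3\varphi(u),
\end{equation}
where $J$ is the Jacobian of $\varphi$ at $\theta$ and
\[
Q(u)=\sum_i\big(\dot a_i\otimes\dot b_i\otimes c_i+\dot a_i\otimes b_i\otimes \dot c_i+a_i\otimes\dot b_i\otimes\dot c_i\big).
\]
With $\cR=\nabla\ell(\varphi(\theta))$, it follows that
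\begin{equation}\label{derivs}
\begin{gathered}
\nabla f(\theta)(u)=\langle\cR,Ju\rangle,\qquad
\nabla^2f(\theta)(u)^2=\nabla^2\ell(\varphi(\theta))(Ju)^2+2\langle\cR,Q(u)\rangle,\\
\nabla^3f(\theta)(u)^3=6\langle\cR,\varphi(u)\rangle\quad\text{if }Ju=0 .
\end{gathered}
\end{equation}
For $\alpha\in\mR^m$ we use the special directions
\[
E_1(y,\alpha)=(y\alpha^\top,0,0),\qquad E_2(y,\alpha)=(0,y\alpha^\top,0),\qquad E_3(y,\alpha)=(0,0,y\alpha^\top).
\]
They satisfy $Q(E_j(y,\alpha))=0$ and $JE_1(y,\alpha)=y\otimes\sum_i\alpha_ib_i\otimes c_i$, and similarly in the other modes. Moreover,
\begin{align}
Q\big(E_1(y_1,\alpha)+E_2(y_2,\beta)\big)&=y_1\otimes y_2\otimes\textstyle\sum_i\alpha_i\beta_ic_i,\label{Qform}\\
\varphi\big(E_1(y_1,\alpha)+E_2(y_2,\beta)+E_3(y_3,\gamma)\big)&=\big(\textstyle\sum_i\alpha_i\beta_i\gamma_i\big)\,y_1\otimes y_2\otimes y_3.\label{Cform}
\end{align}

\subsection{Exact and Approximate Critical Points}
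\begin{definition}[\cite{AG16}]
A point $\theta$ is a third-order critical point of $f$ if $\nabla f(\theta)=0$, $\nabla^2f(\theta)\succeq0$, and $\nabla^3f(\theta)(u)^3=0$ for every $u$ with $\nabla^2f(\theta)(u)^2=0$.
\end{definition}
Every local minimizer is a third-order critical point. The approximate notion compares the third derivative with the curvature in the same direction.

\begin{definition}\label{def:approx}
A point $\theta$ is $(\epsilon,\kappa)$-critical for a function $F$ on $\mR^D$ if $\|\nabla F(\theta)\|\le\epsilon$, $\nabla^2F(\theta)\succeq-\epsilon I$, and
\begin{equation}\label{third-cond}
\big(\nabla^3F(\theta)(u)^3\big)^2\le\kappa\,\big(\nabla^2F(\theta)(u)^2+2\epsilon\big)\quad\text{for all unit vectors }u.
\end{equation}
\end{definition}
This property persists when $\epsilon$ or $\kappa$ is increased. Up to a polynomial factor, it can be checked in an eigenbasis.

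\begin{lemma}\label{lem:entries}
Let $\nabla^2F(\theta)\succeq-\epsilon I$ have eigenvalues $h_i$ and orthonormal eigenvectors $v_i$. If
\[
\nabla^3F(\theta)(v_i,v_j,v_l)^2\le\kappa_0\big(\max\{h_i,h_j,h_l\}+2\epsilon\big)\quad\text{for all }i,j,l,
\]
then \eqref{third-cond} holds with $\kappa=9D^3\kappa_0$.
\end{lemma}
\begin{proof}
Let $\omega_i=\sqrt{h_i+2\epsilon}$, and let $u=\sum_i\xi_iv_i$ be a unit vector. Then
\[
|\nabla^3F(\theta)(u)^3|\le\sqrt{\kappa_0}\sum_{i,j,l}(\omega_i+\omega_j+\omega_l)|\xi_i\xi_j\xi_l|
\le3\sqrt{\kappa_0}\,D^{3/2}\Big(\sum_i\omega_i^2\xi_i^2\Big)^{1/2}. \qedhere
\]
\end{proof}

The stopping test of AHOM implies Definition~\ref{def:approx}. Given parameters $\bar\beta,\bar\kappa$, let $\kappa_0=12\bar\kappa\bar\beta^2$, and let $S_\tau$ be the span of the $v_i$ with $h_i\le\tau$. The measure $\chi_3$ of \cite{AG16,ZHJ20} is the Frobenius norm of $\nabla^3F(\theta)$ restricted to the largest $S_\tau$ on which the square of this norm is at least $\kappa_0\tau$. Taking $\tau=\max\{h_i,h_j,h_l\}$ shows that the square of the $(i,j,l)$ entry is at most $\max\{\chi_3^2,\kappa_0\tau\}$. Hence first- and second-order tolerances $\epsilon$, together with $\chi_3^2\le\kappa_0\epsilon$, give an $(\epsilon,9D^3\kappa_0)$-critical point.

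\subsection{Slice Rank}
The \emph{slice rank} $\srk(\cR)$ of a trilinear form is the least value of $\sum_j\codim K_j$ over all subspaces $K_1,K_2,K_3$ such that $\cR$ vanishes on $K_1\times K_2\times K_3$. It is positive when $\cR\ne0$. We need the following known facts, which are proved in the appendix for completeness. Part (i) is a Euclidean form of Tao's lemma \cite{Tao16}; see \cite{Der22} for related bounds. Part (ii) is due to Gowers \cite{Gow21}, and part (iii) to Bang \cite{Ban51}.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(i)] If $K_1,K_2,K_3\subseteq\mR^k$ are subspaces with $\sum_j\codim K_j<k$, then there are unit vectors $\alpha\in K_1$, $\beta\in K_2$, $\gamma\in K_3$ with $|\sum_i\alpha_i\beta_i\gamma_i|\ge k^{-3/2}$.
\item[(ii)] $\srk(\cR'\oplus\cR'')\ge\srk(\cR')+\srk(\cR'')$.
\item[(iii)] For nonzero vectors $c_1,\dots,c_k$ there is a unit vector $w$ with $|\langle c_i,w\rangle|\ge\|c_i\|/k$ for all $i$.
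\end{itemize}
\end{lemma}

\section{Third-Order Critical Points of the CP Model}\label{Sec:exact}

\subsection{The Exact Threshold}
Fix a third-order critical point $\theta$ of $f$, and suppose that $\cR=\nabla\ell(\varphi(\theta))\neq0$. Our aim is to deduce $m\le m^*$. Let
\[
p_i^1=b_i\otimes c_i,\quad p_i^2=a_i\otimes c_i,\quad p_i^3=a_i\otimes b_i,\qquad
K_j=\Big\{\alpha\in\mR^m:\sum_i\alpha_ip_i^j=0\Big\}.
\]
Let $V_1=\{y:\cR(y,\cdot,\cdot)=0\}$, and define $V_2,V_3$ likewise. Put $d_j=\dim V_j$ and $r_j=n_j-d_j\ge1$, so that $(r_1,r_2,r_3)$ is the multilinear rank of $\cR$.

We call a factor in mode $j$ \emph{flat} if it lies in $V_j$, and we partition $\{1,\dots,m\}$ into five sets. The set $I_0$ contains the terms with three flat factors. For $j=1,2,3$, the set $I_j$ contains the terms whose only non-flat factor is in mode $j$. The set $I_4$ contains the remaining terms.

\begin{lemma}\label{lem:crit}
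\begin{itemize}
\item[(i)] $\cR(\cdot,b_i,c_i)$, $\cR(a_i,\cdot,c_i)$ and $\cR(a_i,b_i,\cdot)$ vanish for every $i$.
\item[(ii)] Every vector of $K_j$ is supported on $I_0\cup I_j$.
\item[(iii)] $\sum_i\alpha_i\beta_i\gamma_i=0$ for all $\alpha\in K_1$, $\beta\in K_2$, $\gamma\in K_3$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) restates $\nabla f(\theta)=0$. Let $H=\nabla^2f(\theta)$, $\alpha\in K_1$ and $u=E_1(y_1,\alpha)$. Then $Ju=0$ and $Q(u)=0$, so $u^\top Hu=0$. Since $H\succeq0$, this gives $Hu=0$. By \eqref{derivs} and \eqref{Qform},
\[
0=u^\top H\,E_2(y_2,e_i)=\alpha_i\,\cR(y_1,y_2,c_i)\quad\text{for all }y_1,y_2.
\]
Thus $c_i$ is flat whenever $\alpha_i\ne0$. Pairing $u$ with $E_3(y_3,e_i)$ shows the same for $b_i$. This proves (ii) for $j=1$, and the other modes are symmetric.

For (iii), choose $y_1,y_2,y_3$ with $\cR(y_1,y_2,y_3)\ne0$, and let $u=E_1(y_1,\alpha)+E_2(y_2,\beta)+E_3(y_3,\gamma)$. Then $Ju=0$ and $Hu=0$. By \eqref{derivs} and \eqref{Cform},
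\[
0=\nabla^3f(\theta)(u)^3=6\,\cR(y_1,y_2,y_3)\sum_i\alpha_i\beta_i\gamma_i. \qedhere
\]
\end{proof}

Part (iii) and Lemma~\ref{lem:tools}(i) already give $m\le n_1n_2+n_1n_3+n_2n_3$. The exact value needs a finer count. Let $k_j$ be the rank of the family $\{p_i^j\}_{i\in I_j}$. Let $g_j$ be the codimension in $\mR^{I_0}$ of the coordinate projection of $K_j$.

\begin{lemma}\label{lem:count}
The following inequalities hold, the third for every ordering $(h,j,l)$ of $(1,2,3)$:
\begin{align}
|I_0|&\le g_1+g_2+g_3,\label{c1}\\
g_1&\le d_2d_3,\label{c2}\\
g_j+k_j+|I_l|&\le d_hd_l+k_l+(r_l-1)d_h,\label{c3}\\
g_3+k_3+|I_1|+|I_2|+|I_4|&\le n_1n_2-r_3.\label{c4}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:crit}(ii), only indices in $I_0$ contribute to the sum in Lemma~\ref{lem:crit}(iii). Hence \eqref{c1} follows from Lemma~\ref{lem:tools}(i).

Next, $K_j$ is the space of linear relations of the family $\{p_i^j\}_{i\in I_0\cup I_j}$. Its projection to $\mR^{I_0}$ has a kernel of dimension $|I_j|-k_j$ and an image of dimension $|I_0|-g_j$. So this family has rank $g_j+k_j$. No relation involves any other index. Therefore
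\begin{equation}\label{rank-id}
\operatorname{rank}\{p_i^j\}_{i\in I_0\cup I_j\cup S}=g_j+k_j+|S|\quad\text{whenever } S\cap(I_0\cup I_j)=\emptyset .
\end{equation}
For $j=1$ and $S=\emptyset$, all these products lie in $V_2\otimes V_3$, which gives \eqref{c2}.

For \eqref{c3}, it suffices by symmetry to take $(h,j,l)=(1,2,3)$. Let $W\subseteq V_1$ be the span of $\{a_i\}_{i\in I_3}$. For $i\in I_3$ we have $e_i\notin K_1$, so $b_i\ne0$. Linearly independent vectors $a_i$ with $i\in I_3$ thus give linearly independent products $a_i\otimes b_i$, and hence $\dim W\le\min\{k_3,d_1\}$. The products $p_i^2$ with $i\in I_0\cup I_2\cup I_3$ lie in $V_1\otimes V_3+W\otimes\mR^{n_3}$. This space has dimension
\[
d_1d_3+r_3\dim W\le d_1d_3+k_3+(r_3-1)d_1 .
\]
Now apply \eqref{rank-id} with $j=2$ and $S=I_3$.

Finally, by Lemma~\ref{lem:crit}(i), every $p_i^3$ lies in the kernel of the third unfolding of $\cR$, which has dimension $n_1n_2-r_3$. Then \eqref{rank-id} with $j=3$ and $S=I_1\cup I_2\cup I_4$ gives \eqref{c4}.
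\end{proof}

These inequalities determine the threshold.

\begin{theorem}\label{thm:main}
Let $m^*$ be given by \eqref{mstar}.
\begin{itemize}
\item[(i)] Let $m>m^*$ and let $\ell$ be any $C^3$ function. Then every third-order critical point $\theta$ of $f$ satisfies $\nabla\ell(\varphi(\theta))=0$. If $\ell$ is convex, then $\varphi(\theta)$ minimizes $\ell$ over all tensors, and $\theta$ is a global minimizer of $f$.
\item[(ii)] Let $1\le m\le m^*$ and $\ell(\cX)=\frac12\|\cX-e_1\otimes e_1\otimes e_1\|_F^2$. Then $f$ has a third-order critical point with value $\frac12$, whereas $\min f=0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that $\cR\ne0$. We show that $m\le m^*$.

First let $r_1=r_2=r_3=1$, so that $\cR$ has rank one. A term with two non-flat factors would violate Lemma~\ref{lem:crit}(i), so $I_4=\emptyset$. Add \eqref{c3} for $(j,l)=(1,2),(2,3),(3,1)$. The numbers $k_j$ cancel, and \eqref{c1} yields
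\[
m\le d_2d_3+d_1d_3+d_1d_2=m^*.
\]

Now let $\cR$ have any other multilinear rank. Number the modes so that $n_3\ge n_1,n_2$ and $d_1\le d_2$. Adding \eqref{c1}, \eqref{c2}, \eqref{c3} with $(h,j,l)=(1,2,3)$, and \eqref{c4}, we obtain
\[
m\le (d_1+d_2)d_3+(r_3-1)d_1+n_1n_2-r_3 .
\]
Put $s=n_1+n_2-2$. Then $m^*=n_1n_2-1+(n_3-2)s$ and $d_1+d_2=s-(r_1+r_2-2)$. Consequently
\begin{equation}\label{gap}
m^*-m\ge d_3(r_1+r_2-2)+(r_3-2)s-(r_3-1)(d_1-1).
\end{equation}
Each of $r_1,r_2,r_3$ is at most the product of the other two. We check that the right side of \eqref{gap} is nonnegative.
\begin{enumerate}
\item If $r_3\ge3$, then $d_1\le s/2$ gives $(r_3-1)d_1\le(r_3-2)s$.
\item If $r_3=2$, then $r_1+r_2\ge3$ and $d_3=n_3-2\ge d_1-1$.
\item If $r_3=1$, then $r_1=r_2\ge2$, and so $d_3(r_1+r_2-2)\ge2(n_3-1)\ge s$.
\end{enumerate}
Hence $m\le m^*$ in all cases.

(ii) There are exactly $m^*$ triples of the forms
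\[
(0,e_j,e_k),\qquad(e_j,0,e_k),\qquad(e_j,e_k,0)\qquad\text{with }j,k\ge2 .
\]
Let $\theta$ consist of $m$ distinct ones. Then $\varphi(\theta)=0$, $f(\theta)=\frac12$ and $\cR=-e_1\otimes e_1\otimes e_1$. All factors are orthogonal to $e_1$. By \eqref{derivs}, $\nabla f(\theta)=0$ and $\nabla^2f(\theta)=J^\top J$.

Suppose that $Ju=0$. If $\theta_i=(0,e_j,e_k)$, then the $(1,j,k)$ entry of $Ju$ equals $\langle\dot a_i,e_1\rangle$, which therefore vanishes. In the same way $\langle\dot b_i,e_1\rangle=0$ for terms of the second form, and $\langle\dot c_i,e_1\rangle=0$ for terms of the third form. Thus
\[
\nabla^3f(\theta)(u)^3=-6\sum_i\langle\dot a_i,e_1\rangle\langle\dot b_i,e_1\rangle\langle\dot c_i,e_1\rangle=0. \qedhere
\]
\end{proof}

In particular, for convex $\ell$ and $m>m^*$, every local minimizer of $f$ is global. The next result limits what criticality of higher order could add.

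\begin{prop}\label{prop:local}
If $n_1=n_2=n_3=n$ and $1\le m\le(n-1)^2$, then for some least-squares loss, $f$ has a local minimizer that is not global.
\end{prop}
\begin{proof}
Let $\theta$ consist of $m$ distinct triples $(e_j,e_k,e_l)$ with $2\le j,k,l\le n$ and $j+k+l\equiv0\pmod{n-1}$. Any two of the indices determine the third, so each family $\{p_i^j\}_i$ is orthonormal. Take the target $\cT=\varphi(\theta)+(m+1)e_1^{\otimes3}$. The single term $(m+1)e_1^{\otimes 3}$ has loss $m/2<f(\theta)$, so $\theta$ is not a global minimizer.

For $\theta'$ near $\theta$, let $\mathcal E=\varphi(\theta')-\varphi(\theta)$. The matrix $(\mathcal E_{1kl})_{k,l\ge2}$ is a combination of nearly orthonormal matrices with coefficients $\langle a_i',e_1\rangle$. Hence $|\langle a_i',e_1\rangle|\le2\|\mathcal E\|_F$, and the same holds for $b_i'$ and $c_i'$. It follows that $|\mathcal E_{111}|\le8m\|\mathcal E\|_F^3$. Therefore $f(\theta')-f(\theta)=\frac12\|\mathcal E\|_F^2-(m+1)\mathcal E_{111}\ge0$ near $\theta$.
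\end{proof}

\subsection{Losses Depending on Few Measurements}
Let $\cL:\mR^{n_1\times n_2\times n_3}\to\mR^N$ be linear, and let $\ell=g\circ\cL$. This covers every model that adds $m$ copies of one trilinear map with $N$ outputs. Define $\nu(\cL)$ as the least slice rank of a nonzero tensor in the range of $\cL^*$. Note that $\nu(\cL)\ge1$.

\begin{theorem}\label{thm:meas}
In each of the following cases, for every convex $C^3$ function $g$ and every third-order critical point $\theta$ of $f$, the tensor $\varphi(\theta)$ minimizes $\ell$ over all tensors:
\begin{itemize}
\item[(i)] $m\,\nu(\cL)>3N$;
\item[(ii)] $n_1=n_2=n_3=n$, $m\ge6N/n$, and $\cL$ lies outside a set of Lebesgue measure zero that depends only on $n$ and $N$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The tensor $\cR=\nabla\ell(\varphi(\theta))$ lies in the range of $\cL^*$. Let
\[
\widehat K_1=\{\dot A:\cL\varphi(\dot A,B,C)=0\},
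\]
and define $\widehat K_2,\widehat K_3$ likewise. Each of these spaces has codimension at most $N$. The function $f$ is constant along $(\dot A,0,0)$ for $\dot A\in\widehat K_1$, and similarly in the other modes. Since $\nabla^2f(\theta)\succeq0$, its kernel contains $\widehat K_1\times\widehat K_2\times\widehat K_3$. For $u$ in this product we have $\cL Ju=0$, so \eqref{expansion} gives
\[
0=\nabla^3f(\theta)(u)^3=6\sum_i\cR(\dot a_i,\dot b_i,\dot c_i).
\]
Thus the direct sum of $m$ copies of $\cR$ has slice rank at most $3N$. By Lemma~\ref{lem:tools}(ii), $m\srk(\cR)\le3N$. This forces $\cR=0$.

(ii) If $N>(n^3-n^2)/2$, then $m>3n(n-1)\ge m^*$, and Theorem~\ref{thm:main} applies. Let $N\le(n^3-n^2)/2$, and let $Z$ be the semialgebraic set of tensors of slice rank at most $n/2$. Choosing subspaces of codimensions $s_1,s_2,s_3$, and then a tensor that vanishes on their product, shows that
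\[
\dim Z\le\max_{s_1+s_2+s_3\le n/2}\Big[\sum_js_j(n-s_j)+n^3-\prod_j(n-s_j)\Big]\le\frac{n^2+n^3}2 .
\]
The set of pairs $(\cL,y)$ with $\|y\|=1$ and $\cL^*y\in Z$ has dimension at most
\[
(N-1)+(Nn^3-n^3)+\dim Z<Nn^3 .
\]
Its projection to the space of maps $\cL$ therefore has measure zero. Every other $\cL$ has $\nu(\cL)>n/2$, and (i) applies.
\end{proof}

For $N\le n^3$, the order $N/n$ in (ii) is the best possible. With $m<N/(3n)$ the model has fewer than $N$ parameters, and it cannot fit generic data.

\section{A Third-Order Line Search Method (TLS)}\label{Sec:alg}
Theorem~\ref{thm:main} leaves two obstacles to a complexity bound. The function $f$ is not coercive. Also, by part (ii), the threshold grows with the ambient dimension even for a rank-one target. For least squares, both obstacles are removed by a quartic weight decay. For $0<\lambda\le1$ we consider
\begin{equation}\label{Prob:reg}
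F(\theta):=\frac12\|\varphi(\theta)-\cT\|_F^2+\frac\lambda4\sum_{i=1}^m\|\theta_i\|^4 .
\end{equation}
From now on $\cR=\varphi(\theta)-\cT$ and $\mu_i=\lambda\|\theta_i\|^2$. For a direction $u$ with terms $u_i$, \eqref{expansion} gives
\begin{align}
\nabla F(\theta)(u)&=\langle\cR,Ju\rangle+\sum_i\mu_i\langle\theta_i,u_i\rangle,\label{F1}\\
\nabla^2F(\theta)(u)^2&=\|Ju\|_F^2+2\langle\cR,Q(u)\rangle+\sum_i\big(\mu_i\|u_i\|^2+2\lambda\langle\theta_i,u_i\rangle^2\big),\label{F2}\\
\nabla^3F(\theta)(u)^3&=6\langle\cR,\varphi(u)\rangle+6\langle Ju,Q(u)\rangle+6\lambda\sum_i\langle\theta_i,u_i\rangle\|u_i\|^2.\label{F3}
\end{align}
The weight decay turns some degenerate saddle points into shallow local minimizers.

\begin{prop}\label{prop:trap}
Let $\cT=e_1^{\otimes3}+e_2^{\otimes3}$. For every $m$ and every $\lambda>0$, the function $F$ has a critical point with positive definite Hessian and $\|\cR\|_F\ge1$.
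\end{prop}
\begin{proof}
Let $t>0$ solve $mt^3+3\lambda t=1$, and set $a_i=b_i=c_i=te_1$ for all $i$. Then $\cR=-3\lambda t\,e_1^{\otimes3}-e_2^{\otimes3}$ and $\mu_i=\mu:=3\lambda t^2$. The gradient \eqref{F1} vanishes. Let $\sigma_i$ be the sum, and $q_i$ the sum of squares, of the first coordinates of $\dot a_i,\dot b_i,\dot c_i$. Then $\sigma_i^2\le3q_i$, and \eqref{F2} becomes
\[
\|Ju\|_F^2+\mu\sum_i\big(\|u_i\|^2+q_i-\sigma_i^2/3\big)\ge\mu\|u\|^2. \qedhere
\]
\end{proof}

Such a point passes every first- and second-order test, and it attracts Newton's method. Its smallest curvature, however, is of order $\lambda$, so it can fail \eqref{third-cond}. This resembles the experiments of \cite{ZHJ20} on a different problem, where second-order methods stopped at points whose smallest Hessian eigenvalue was of the order of the regularization parameter.

The analysis in \cite{ZHJ20} assumes globally Lipschitz derivatives, which $F$ does not have. We therefore use the following deterministic variant of the methods of \cite{AG16,ZHJ20}. It makes no use of the tensor structure and needs no Lipschitz constants.

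\begin{algorithm}[H]
\caption{Third-Order Line Search Method (TLS)}
\begin{algorithmic}
\STATE \textbf{Input:} A coercive function $F$ on $\mR^D$, a starting point $\theta^0$, and a threshold $\delta>0$.
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Step 1: Directions.} Compute orthonormal eigenvectors $v_1,\dots,v_D$ of $\nabla^2F(\theta^k)$. Let $\mathcal D_k$ consist of $\nabla F(\theta^k)$ and all vectors $v_i\pm v_j\pm v_l$ with $1\le i,j,l\le D$.
\STATE \textbf{Step 2: Line search.} Let $\theta^{k+1}$ minimize $F$ over $\{\theta^k+tw:t\in\mR,\ w\in\mathcal D_k\}$.
\STATE \textbf{Step 3: Termination.} If $F(\theta^k)-F(\theta^{k+1})<\delta$, return $\theta^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The indices in Step 1 may coincide, so $\mathcal D_k$ contains every $v_i$. For \eqref{Prob:reg}, one iteration consists of an eigendecomposition and $O(D^3)$ minimizations of univariate polynomials of degree at most six. We take these operations to be exact.

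\section{Iteration Complexity Analysis of TLS}\label{Sec:anl}
Throughout this section, $\cT$ has multilinear rank at most $(r,r,r)$ with $r\ge1$, and $m>5r^2$. The number $\Gamma\ge2$ is an upper bound on $n_1,n_2,n_3,m$ and $\|\cT\|_F$. We write $X\lesssim Y$ if $X\le\Gamma^cY$ for an absolute constant $c$, and we put
\[
\rho=\lambda^{-1/4}\ge1 .
\]

We first study an arbitrary point $\theta$ such that
\begin{equation}\label{standing}
F(\theta)\le\Gamma\quad\text{and}\quad\theta\text{ is }(\epsilon,\kappa)\text{-critical for }F,\text{ where }\epsilon=\Gamma\lambda^3,\ \kappa=\Gamma\lambda^{-1/2}.
\end{equation}
Thus $\epsilon=\Gamma\rho^{-12}$ and $\kappa=\Gamma\rho^2$. The bound on $F(\theta)$ gives
\begin{equation}\label{apriori}
\|\varphi(\theta)\|_F\lesssim1,\qquad\|\theta\|\lesssim\rho,\qquad\mu_i\lesssim\rho^{-2}.
\end{equation}
Let $\widetilde H=\nabla^2F(\theta)+2\epsilon I\succeq0$.

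Let $\Pi_j$ be the orthogonal projection onto the column space of the $j$-th unfolding of $\cT$. Write $a_i'=\Pi_1a_i$ and $a_i''=a_i-a_i'$, and use the same notation for $b_i$ and $c_i$. For an index set $S$, let
\[
K_1(S)=\Big\{\alpha\in\mR^S:\sum_{i\in S}\alpha_ib_i'\otimes c_i'=0\Big\},
\]
and define $K_2(S),K_3(S)$ likewise. Each of these spaces has codimension at most $r^2$ in $\mR^S$. We extend their elements by zero to $\mR^m$. The first lemma shows that they give directions of small curvature.

\begin{lemma}\label{lem:flat}
Assume \eqref{standing}. Let $u=E_j(y,\alpha)$ with unit vectors $y$ and $\alpha\in K_j(S)$. Then
\[
\|Ju\|_F\lesssim\rho^{-7/2},\qquad u^\top\widetilde Hu\lesssim\max_{i\in S}\mu_i+\rho^{-7}.
\]
\end{lemma}
\begin{proof}
Apply \eqref{F1} to $v=(A'',0,0)$. The tensor $Jv$ is obtained by applying $I-\Pi_1$ to the first mode of $\varphi(\theta)$, and this projection annihilates $\cT$. So $\langle\cR,Jv\rangle=\|Jv\|_F^2\ge0$, and
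\[
\sum_i\|\theta_i\|^2\|a_i''\|^2\le\lambda^{-1}\epsilon\|\theta\|\lesssim\rho^{-7}.
\]
The same bound holds for $b_i''$ and $c_i''$. Take $j=1$, the other cases being symmetric. Since $\alpha\in K_1(S)$,
\[
\|Ju\|_F=\Big\|\sum_i\alpha_i\big(b_i''\otimes c_i+b_i'\otimes c_i''\big)\Big\|_F\lesssim\rho^{-7/2}
\]
by the Cauchy--Schwarz inequality. As $Q(u)=0$, \eqref{F2} gives $u^\top\widetilde Hu\le\|Ju\|_F^2+3\max_{i\in S}\mu_i+2\epsilon$.
\end{proof}

The bound $\mu_i\lesssim\rho^{-2}$ is too weak to be useful in \eqref{third-cond}, because $\kappa$ is of order $\rho^2$. The key point is that the first- and second-order conditions allow only $2r^2$ terms to be large. Order the terms so that $\|\theta_1\|\ge\dots\ge\|\theta_m\|$.

\begin{lemma}\label{lem:small}
Assume \eqref{standing}. Then $\sigma:=\|\theta_{2r^2+1}\|\lesssim\rho^{2/5}$.
\end{lemma}
\begin{proof}
We may assume that $\sigma^3\ge8\epsilon\rho^4$, since otherwise $\sigma\lesssim1$. Let $S=\{1,\dots,2r^2+1\}$.

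\emph{The large terms are balanced.} For $i\in S$, the direction whose only nonzero term is $u_i=(a_i,0,-c_i)$ satisfies $Ju=0$. So \eqref{F1} gives $\mu_i\big|\|a_i\|^2-\|c_i\|^2\big|\le\epsilon\|\theta_i\|$, and likewise with $b_i$ in place of $a_i$. Hence
\[
3\|c_i\|^2\ge\|\theta_i\|^2-\frac{2\epsilon\rho^4}{\|\theta_i\|}\ge\frac34\|\theta_i\|^2 ,
\]
and therefore $\|c_i\|\ge\sigma/2$.

\emph{A long vector $z$.} By Lemma~\ref{lem:tools}(iii), there is a unit vector $w$ with $|\langle c_i,w\rangle|\ge\sigma/(2m)$ for all $i\in S$. Let $\Delta$ be the diagonal matrix on $\mR^S$ with entries $\langle c_i,w\rangle$. The spaces $\Delta K_1(S)$ and $K_2(S)$ have dimension at least $r^2+1$, so they meet nontrivially. Choose a unit vector $\alpha\in K_1(S)$ with $\Delta\alpha\in K_2(S)$, and put
\[
\beta=\frac{\Delta\alpha}{\|\Delta\alpha\|},\qquad z=\sum_{i\in S}\alpha_i\beta_ic_i .
\]
Then $\|z\|\lesssim\rho$, and
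\begin{equation}\label{zlong}
\|z\|\ge\langle z,w\rangle=\|\Delta\alpha\|\ge\frac\sigma{2m}.
\end{equation}

\emph{The second-order condition.} Let $u=E_1(y_1,\alpha)$ and $v=E_2(y_2,\beta)$ with unit vectors $y_1,y_2$. By \eqref{F2} and \eqref{Qform},
\[
u^\top\widetilde Hv=\cR(y_1,y_2,z)+\langle Ju,Jv\rangle+2\lambda\sum_i\langle\theta_i,u_i\rangle\langle\theta_i,v_i\rangle .
\]
Since $\widetilde H\succeq0$, Lemma~\ref{lem:flat} and \eqref{apriori} give $|u^\top\widetilde Hv|\lesssim\rho^{-2}$. They give the same bound for the last two summands. As $y_1,y_2$ are arbitrary,
\begin{equation}\label{Rz}
\|\cR(\cdot,\cdot,z)\|_F\lesssim\rho^{-2}.
\end{equation}

\emph{The first-order condition.} Apply \eqref{F1} to the direction $(0,0,zz^\top C)$, and write $\cX=\varphi(\theta)$. Using \eqref{apriori} and \eqref{Rz}, we obtain
\[
\sum_i\mu_i\langle c_i,z\rangle^2\le\big|\langle\cR(\cdot,\cdot,z),\cX(\cdot,\cdot,z)\rangle\big|+\epsilon\|z\|^2\|\theta\|\lesssim\rho^{-2}\|z\| .
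\]
On the other hand, $\sum_i|\alpha_i\beta_i|\le1$, so
\[
\|z\|^2=\sum_{i\in S}\alpha_i\beta_i\langle c_i,z\rangle\le\max_{i\in S}|\langle c_i,z\rangle| .
\]
Also $\mu_i\ge\rho^{-4}\sigma^2$ for $i\in S$. Hence $\rho^{-4}\sigma^2\|z\|^4\lesssim\rho^{-2}\|z\|$. Together with \eqref{zlong}, this gives $\sigma^5\lesssim\rho^2$.
\end{proof}

More than $3r^2$ terms remain, and the slice rank argument applies to them.

\begin{theorem}\label{thm:robust}
Let $\cT$ have multilinear rank at most $(r,r,r)$, let $m>5r^2$, and let $0<\lambda\le1$. There is an absolute constant $c$ such that every point satisfying \eqref{standing} has
\[
\|\varphi(\theta)-\cT\|_F\le\Gamma^c\lambda^{3/20}.
\]
\end{theorem}
\begin{proof}
Let $S=\{2r^2+1,\dots,m\}$, so that $|S|>3r^2$. By Lemma~\ref{lem:small}, $\mu_i\lesssim\rho^{-16/5}$ for $i\in S$. Lemma~\ref{lem:tools}(i) provides unit vectors $\alpha\in K_1(S)$, $\beta\in K_2(S)$, $\gamma\in K_3(S)$ with $|\sum_i\alpha_i\beta_i\gamma_i|\ge m^{-3/2}$. Choose coordinate vectors $y_1,y_2,y_3$ with $|\cR(y_1,y_2,y_3)|\ge\Gamma^{-3/2}\|\cR\|_F$, and define the unit vector
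\[
u=\big(E_1(y_1,\alpha)+E_2(y_2,\beta)+E_3(y_3,\gamma)\big)/\sqrt3 .
\]
By Lemma~\ref{lem:flat} and the triangle inequality for the seminorm defined by $\widetilde H$,
\[
\|Ju\|_F\lesssim\rho^{-7/2},\qquad u^\top\widetilde Hu\lesssim\rho^{-16/5}.
\]
Condition \eqref{third-cond} then gives $|\nabla^3F(\theta)(u)^3|\lesssim\rho\cdot\rho^{-8/5}=\rho^{-3/5}$.

Since $\|Q(u)\|_F\lesssim\rho$, the second summand in \eqref{F3} is $\lesssim\rho^{-5/2}$ in absolute value. The third is $\lesssim\rho^{-3}$. By \eqref{Cform}, we conclude that
\[
\|\cR\|_F\lesssim|\langle\cR,\varphi(u)\rangle|\lesssim\rho^{-3/5}=\lambda^{3/20}. \qedhere
\]
\end{proof}

Theorem~\ref{thm:robust} applies to any method whose output satisfies \eqref{standing}. We now show that TLS is such a method.

\begin{lemma}\label{lem:stall}
Let $\|\theta^0\|\le\Gamma$ and $\delta=\lambda^{11}$. The point $\theta$ returned by TLS satisfies \eqref{standing} with $\Gamma$ replaced by $\Gamma^c$, for an absolute constant $c$.
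\end{lemma}
\begin{proof}
We have $F(\theta)\le F(\theta^0)\lesssim1$, so $\|\theta\|\lesssim\rho$. The function $F$ is a polynomial of degree six with $\lesssim1$ monomials and with coefficients $\lesssim1$. Hence $\|\nabla^jF\|\lesssim\rho^{6-j}$ for $j=2,3,4$ at all points of norm $\lesssim\rho$. By Step 3,
\begin{equation}\label{stall}
F(\theta\pm tw)\ge F(\theta)-\rho^{-44}
\end{equation}
for all $t>0$ and all normalized directions $w$ from Step 1.

Taylor expansion of \eqref{stall} along the gradient, with $t=\rho^{-24}$, gives
\[
\|\nabla F(\theta)\|\lesssim\rho^{-44}/t+\rho^4t\lesssim\rho^{-20}.
\]
Along an eigenvector $v_i$ with eigenvalue $h_i$, add the inequalities \eqref{stall} for both signs and take $t=\rho^{-15}$. This gives
\[
-h_i\lesssim\rho^{-44}/t^2+\rho^3t\lesssim\rho^{-12}.
\]
So the first two conditions of Definition~\ref{def:approx} hold for some $\epsilon$ with $\rho^{-12}\le\epsilon\lesssim\rho^{-12}$.

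Fix $i,j,l$, and put $\tau=\max\{h_i,h_j,h_l\}+2\epsilon$ and $t=\sqrt\tau/\rho$. Then $\rho^{-12}\le\tau\lesssim\rho^4$ and $\rho^{-7}\le t\lesssim\rho$. Let $w$ be the normalization of one of the vectors $v_i\pm v_j\pm v_l$, so that $\nabla^2F(\theta)(w)^2\le\tau$. Choose the sign in \eqref{stall} that makes the cubic Taylor term nonpositive. We obtain
\[
|\nabla^3F(\theta)(w)^3|\lesssim\frac{\rho^{-44}}{t^3}+\frac{\rho^{-20}}{t^2}+\frac\tau t+\rho^2t\lesssim\rho\sqrt\tau ,
\]
where we used $\rho\sqrt\tau\ge\rho^{-5}$. The polarization identity
\[
24\,\nabla^3F(\theta)(v_i,v_j,v_l)=\sum_{s,s'=\pm1}ss'\,\nabla^3F(\theta)(v_i+sv_j+s'v_l)^3
\]
now gives $\nabla^3F(\theta)(v_i,v_j,v_l)^2\lesssim\rho^2\tau$. By Lemma~\ref{lem:entries}, \eqref{third-cond} holds with $\kappa\lesssim\rho^2$.
\end{proof}

Combining the last two results gives the complexity bound.

\begin{theorem}\label{thm:complexity}
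Let $\cT\in\mR^{n_1\times n_2\times n_3}$ have multilinear rank at most $(r,r,r)$, and let $m>5r^2$. Let $\theta^0$ be any starting point, and put $\Gamma=\max\{2,n_1,n_2,n_3,m,\|\cT\|_F,\|\theta^0\|\}$. There is an absolute constant $c$ such that, for every $\lambda\in(0,1]$, TLS applied to \eqref{Prob:reg} with $\delta=\lambda^{11}$ stops within $\Gamma^c\lambda^{-11}$ iterations at a point satisfying
\[
\|\varphi(\theta)-\cT\|_F\le\Gamma^c\lambda^{3/20}.
\]
In particular, for $0<\eta\le1$, the choice $\lambda=(\eta/\Gamma^c)^{20/3}$ gives error at most $\eta$ within $(\Gamma/\eta)^{O(1)}$ iterations.
\end{theorem}
\begin{proof}
We have $F\ge0$ and $F(\theta^0)\lesssim1$, and each iteration but the last decreases $F$ by at least $\lambda^{11}$. This bounds the number of iterations. The error bound follows from Lemma~\ref{lem:stall} and Theorem~\ref{thm:robust}.
\end{proof}

As a function of the multilinear rank, the number of terms is optimal up to a constant factor. If $m<r^2/3$, the closure of the set of $m$-term tensors in $\mR^{r\times r\times r}$ has dimension at most $3mr<r^3$. Almost every target is then at a positive distance from it.

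\begin{thebibliography}{99}

\bibitem{AG16} Anandkumar, A. and Ge, R. (2016). Efficient approaches for escaping higher order saddle points in non-convex optimization. In \emph{Conference on Learning Theory}, pages 81--102.

\bibitem{AV23} Arjevani, Y. and Vinograd, G. (2023). Symmetry \& critical points for symmetric tensor decomposition problems. arXiv:2306.07886.

\bibitem{Ban51} Bang, T. (1951). A solution of the ``plank problem''. \emph{Proceedings of the American Mathematical Society}, 2:990--993.

\bibitem{BVB16} Boumal, N., Voroninski, V., and Bandeira, A.~S. (2016). The non-convex Burer--Monteiro approach works on smooth semidefinite programs. In \emph{Advances in Neural Information Processing Systems}.

\bibitem{BM05} Burer, S. and Monteiro, R.~D.~C. (2005). Local minima and convergence in low-rank semidefinite programming. \emph{Mathematical Programming}, 103:427--444.

\bibitem{CGT18} Cartis, C., Gould, N.~I.~M., and Toint, P.~L. (2018). Second-order optimality and beyond: Characterization and evaluation complexity in convexly constrained nonlinear optimization. \emph{Foundations of Computational Mathematics}, 18(5):1073--1107.

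\bibitem{CGT20} Cartis, C., Gould, N.~I.~M., and Toint, P.~L. (2020). Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. \emph{SIAM Journal on Optimization}, 30(1):513--541.

\bibitem{DDV00} De Lathauwer, L., De Moor, B., and Vandewalle, J. (2000). A multilinear singular value decomposition. \emph{SIAM Journal on Matrix Analysis and Applications}, 21(4):1253--1278.

\bibitem{Der22} Derksen, H. (2022). The $G$-stable rank for tensors and the cap set problem. \emph{Algebra \& Number Theory}, 16.

\bibitem{FG22} Frandsen, A. and Ge, R. (2020). Optimization landscape of Tucker decomposition. arXiv:2006.16297.

\bibitem{FWBH26} Furman, Z., W\"aldchen, S., Bei, Y., and Hodgkinson, L. (2026). Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.

\bibitem{GHJY15} Ge, R., Huang, F., Jin, C., and Yuan, Y. (2015). Escaping from saddle points: online stochastic gradient for tensor decomposition. In \emph{Conference on Learning Theory}.

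\bibitem{Gow21} Gowers, W.~T. (2021). The slice rank of a direct sum. arXiv:2105.08394.

\bibitem{HV15} Haeffele, B.~D. and Vidal, R. (2015). Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540.

\bibitem{LKB} Levin, E., Kileel, J., and Boumal, N. (2022). The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

\bibitem{Tao16} Tao, T. (2016). A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound. Blog post, \emph{What's New}.

\bibitem{VBB19} Venturi, L., Bandeira, A.~S., and Bruna, J. (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{Journal of Machine Learning Research}, 20.

\bibitem{WWLMG20} Wang, X., Wu, C., Lee, J.~D., Ma, T., and Ge, R. (2020). Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356.

\bibitem{ZHJ20} Zhu, X., Han, J., and Jiang, B. (2020). An adaptive high order method for finding third-order critical points of nonconvex optimization. arXiv:2008.04191.

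\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:tools}}
(i) Let $\mathcal I=\sum_{i=1}^ke_i^{\otimes3}$, and let $P_j$ apply the orthogonal projection onto $K_j$ to the $j$-th mode of a tensor. These projections commute, so $I-P_1P_2P_3\preceq\sum_j(I-P_j)$. Also $\|(I-P_j)\mathcal I\|_F^2=\codim K_j$. Hence
\[
\|P_1P_2P_3\mathcal I\|_F^2\ge k-\sum_j\codim K_j\ge1 .
\]
In orthonormal bases of $K_1,K_2,K_3$, this tensor has at most $k^3$ entries. One of them has absolute value at least $k^{-3/2}$.

\medskip\noindent
(ii) Let $\cR'\oplus\cR''$ vanish on $K_1\times K_2\times K_3$, where $K_j\subseteq X_j'\oplus X_j''$, and let $\pi',\pi''$ be the projections onto the two summands. Then $\cR'$ vanishes on
\[
(K_1\cap X_1')\times\pi'K_2\times\pi'K_3,
\]
and $\cR''$ vanishes on
\[
\pi''K_1\times(K_2\cap X_2'')\times(K_3\cap X_3'') .
\]
By the rank--nullity theorem, in each mode $j$ the codimensions of these two subspaces, taken in $X_j'$ and $X_j''$ respectively, add up to $\codim K_j$. Summing over $j$ gives the claim.

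\medskip\noindent
(iii) Choose signs $s_i$ that maximize the norm of $v=\sum_is_ic_i/\|c_i\|$. Changing the sign $s_i$ does not increase $\|v\|$, which means that $s_i\langle c_i,v\rangle\ge\|c_i\|$. Since $\|v\|\le k$, the vector $w=v/\|v\|$ has the required property. \qed

\end{document}
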